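# A Stability Criterion for Dynamic Weighting on General State Spaces

Claude

*Autonomous unpublished manuscript*

Liu, Liang, and Wong proved that the Q-type dynamic weighting chain has a unique equilibrium when the state space is finite and the proposal is nonreversible. They expected this to extend to Harris ergodic proposals. This article gives a necessary and sufficient condition on any standard Borel space. For a Harris ergodic nonreversible proposal with a positive, finite Metropolis ratio, the joint chain of states and weights converges in total variation if and only if its state component loses no mass to infinity. The condition holds if the proposal is uniformly ergodic and the ratio is bounded away from 0. It can fail for a uniformly ergodic proposal, and also for a geometrically ergodic proposal with a bounded ratio, so the expected extension is false. Under additional mixing and acceptance conditions, we prove that the chain is geometrically ergodic and that the weighted estimate converges in probability, although the weights have infinite mean. These conditions cover small-step Langevin proposals for non-Gaussian, strongly log-concave targets whose log density has a bounded Hessian.

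KEY WORDS: Dynamic weighting; Geometric ergodicity; Harris recurrence; Importance sampling; Langevin algorithm; Nonreversible Markov chain.

## 1. INTRODUCTION

Markov chain Monte Carlo methods in the tradition of Metropolis et al. (1953) can take a very long time to cross a region where the target distribution $\pi$ is small. Wong and Liang (1997) addressed this by attaching a weight $W_t$ to the state $X_t$. Each rejection increases the weight, and a larger weight makes acceptance more likely. Expectations under $\pi$ are then estimated by weighted averages. The first question about such a scheme is whether $(X_t,W_t)$ has an equilibrium at all.

The closest earlier result is theorem 2 of Liu, Liang, and Wong (2001; hereafter LLW). It gives positive recurrence and a unique equilibrium for the Q-type move on a finite space with a nonreversible proposal. LLW sketched an extension to compact spaces for a bounded Metropolis ratio and a modified weight update. In their section 2.2 they conjectured an extension to Harris ergodic proposals on general spaces. Their argument for consistency of the weighted estimate used a weak law for independent variables and an approximate tail analysis. Liang (2002) later obtained weights with finite mean for a different algorithm, which uses population control. We know of no stability theorem for the original chain beyond finite spaces.

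Related criteria exist for other two-component chains. Foss, Shneer, and Tyurlikov (2012) assumed that one component is itself Markov. Kapodistria and Shneer (2020) assumed that its transitions eventually cease to depend on the other component. Andrieu, Tadić, and Vihola (2015) combined separate drift conditions for the two components. In dynamic weighting with an unbounded ratio, the weight influences the state at every level, and the increments of $\log W_t$ need not be integrable.

Our main result, Theorem 1, shows that only the state component has to be controlled. Suppose that the proposal is Harris ergodic and nonreversible, with a positive, finite Metropolis ratio. Let $p$ be the limiting total variation distance of the joint chain from equilibrium, with $p=1$ if there is no equilibrium. Let $\eta$ be the mass that the time-averaged law of $X_t$ loses to infinity. Then

$$\frac{H}{H+\gamma}\,p\le\eta\le p,$$

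where $H\in(0,\infty]$ measures the nonreversibility of the proposal and $\gamma$ depends only on the factor applied at a rejection. No moment, continuity, or boundedness condition is needed. We deduce sufficient conditions that can be checked from the proposal and the target, and these contain LLW's theorem. We also show that $\eta$ can be positive, which disproves the conjecture.

Under the further Condition G of Section 4.5, we obtain geometric ergodicity, the tail index of the weights, and consistency of the weighted estimate. Tails of this kind are usually studied by Markov renewal theory (Kesten 1974; Roitershtein 2007). Our argument uses stationarity directly and needs no nonlattice assumption.

Section 2 gives the setting, and Section 3 derives two one-step properties of the weights. Section 4 treats stability. Sections 5 and 6 treat the tail of the weights and the law of large numbers. Section 7 applies the results to Langevin proposals, and Section 8 lists what remains open.

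## 2. THE DYNAMIC WEIGHTING SCHEME

### 2.1 Definitions

Let $T$ be a proposal kernel on a standard Borel space $\mathcal X$. Its Metropolis ratio is the Radon–Nikodym derivative (Tierney 1998)

$$r(x,y)=\frac{\pi(dy)T(y,dx)}{\pi(dx)T(x,dy)}.$$

Fix a constant $a>1$. As in LLW, the positive threshold of the move is normalized to 1. The chain $S_t=(X_t,W_t)$ lives on $\mathcal S=\mathcal X\times[1,\infty)$ and leaves $s=(x,w)$ as follows.

*Q-Type Move*

- Draw $Y\sim T(x,\cdot)$ and put $R=r(x,Y)$.
- With probability $\min(1,wR)$, move to $(Y,\max(1,wR))$. Otherwise move to $(x,aw)$.

More generally, we allow $(Y,R)$ to be drawn from any kernel depending on $x$ for which $Y\sim T(x,\cdot)$, $0<R<\infty$, and $E(R\mid Y)=r(x,Y)$. This includes random mixtures of Q-type and Metropolis moves. There $T$ is the mixture of the proposal and the Metropolis kernel, and $R=1$ whenever the latter is selected.

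### 2.2 Notation and Assumptions

The following assumptions are in force throughout.

a. $T$ is Harris ergodic with invariant law $g$. That is, $\|T^n(x,\cdot)-g\|\to0$ for all $x$, where $\|\nu\|=\sup_A|\nu(A)|$.

b. $\pi(dx)=u(x)g(dx)$ with $0<u<\infty$, and $0<r<\infty$. The reversed kernel $T_*(x,dy)=r(x,y)\{u(x)/u(y)\}T(x,dy)$ has total mass 1 for every $x$.

c. The number $H$ in (1) below is positive.

The last part of assumption b always holds for $g$-almost every $x$, so it can be arranged by discarding a null set.

We write $P$ for the kernel of the Q-type chain, $\Pr_s$ and $E_s$ for its law and expectation, and $q(s)$ for its rejection probability. We write $\Pr^T_x$ and $E^T_x$ for the *proposal chain* $(Y_t,R_t)$, which starts at $Y_0=x$ and accepts every proposal. Integrals are written $\nu(f)$, and $\nu(f;A)=\nu(f1_A)$. Put

$$z=\frac{w}{u(x)},\qquad Z_t=\frac{W_t}{u(X_t)},\qquad L_t=R_t\frac{u(Y_{t-1})}{u(Y_t)},$$

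$$\Lambda_n=L_1\cdots L_n,\qquad \Pi_n=R_1\cdots R_n=\Lambda_n\frac{u(Y_n)}{u(x)}.$$

The subscript 1 is often dropped. By definition, $E^T_x[\Lambda_n\psi(Y_n)]=T_*^n\psi(x)$ for $\psi\ge0$. In particular $E^T_xL=1$, so the following quantities lie in $[0,\infty]$:

$$\kappa(x)=-E^T_x\log L,\qquad H=g(\kappa).\tag{1}$$

On a finite space with $R=r(x,Y)$, $-H$ is the drift in lemma 1 of LLW. By Jensen's inequality, $H=0$ forces $L=1$ almost surely in stationarity, and hence forces $T$ to be reversible. Thus *every nonreversible proposal satisfies assumption c*.

**Definition 1.** Let $\nu_{n,s}(F)=n^{-1}\sum_{t<n}\Pr_s(X_t\in F)$. The *escaping mass* is

$$\eta(s)=\sup_{F_i\downarrow\emptyset}\ \lim_{i\to\infty}\ \limsup_{n\to\infty}\ \nu_{n,s}(F_i),$$

where the supremum is over decreasing sequences of measurable subsets of $\mathcal X$ with empty intersection.

On a countable space, $\eta(s)=0$ is ordinary tightness of the laws $\nu_{n,s}$.

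### 2.3 Standard Results

Irreducibility means $\varphi$-irreducibility for some nonzero measure $\varphi$. A set $D$ is *petite* for $P$ if $\sum_n a_nP^n(s,\cdot)\ge\lambda$ on $D$, for some probability vector $(a_n)$ and some nonzero measure $\lambda$. It is *small* if a single $n\ge1$ suffices. Facts F1–F4 are from Meyn and Tweedie (2009, chaps. 5, 9, 10, 13, and 15–17).

**F1.** The state space of an irreducible chain is an increasing union of petite sets. A set is petite if, from it, a fixed petite set is hit within a fixed time with probability bounded away from 0.

**F2.** An irreducible aperiodic chain has at most one invariant probability $\mu$. If $\mu$ exists, then there is an absorbing set $\mathcal A$ with $\mu(\mathcal A)=1$ on which $\|P^n(s,\cdot)-\mu\|\to0$.

**F3.** Let an irreducible aperiodic chain satisfy $PV\le\theta V+b1_D$, with $1\le V<\infty$, $\theta<1$, and $b<\infty$. Suppose that $D$ is petite, or that all sublevel sets of $V$ are petite. Then $\mu$ exists, $\mu(V)<\infty$, and $\sup_{|F|\le V}|P^nF-\mu(F)|\le C\varrho^nV$ for some $C<\infty$ and $\varrho<1$.

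**F4.** A Harris ergodic chain obeys the strong law of large numbers for integrable functions, from every initial law.

**F5** (Yosida and Hewitt 1952). Below a finite, nonnegative, finitely additive measure $\Gamma$ there is a largest countably additive measure $\Gamma_c$. It is given by $\Gamma_c(A)=\inf\sum_i\Gamma(A_i)$, the infimum being over countable measurable partitions of $A$.

Apply F4 to the chain $(Y_t,L_t)$ and the function $\max(\log L,-k)$, whose stationary mean is negative for large $k$. This gives $\Lambda_n\to0$ almost surely. By assumption a, $\psi(Y_n)$ is tight for every finite measurable $\psi$. Hence, for every $x$,

$$\Lambda_n\psi(Y_n)\to0\quad\text{and}\quad\Pi_n\to0\qquad\text{in }{\Pr}^T_x\text{-probability}.\tag{2}$$

## 3. ONE-STEP PROPERTIES OF THE WEIGHTS

The first lemma is a pointwise form of the invariance calculation in section 3 of LLW.

**Lemma 1.** For $\psi\ge0$, we have $E_s[Z_1\psi(X_1);\text{accept}]=zT_*\psi(x)$. Consequently,

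$$E_s[Z_1\psi(X_1)]=z\{T_*\psi(x)+aq(s)\psi(x)\}.\tag{3}$$

*Proof.* Because $\min(1,wR)\max(1,wR)=wR$, the accepted moves contribute $E^T_x[wR\psi(Y)/u(Y)]=zE^T_x[L\psi(Y)]$. A rejection multiplies $z$ by $a$. ∎

This identity bounds the growth of $\log Z_t$ in every state, which is why no moment assumption will be needed. Define

$$\gamma=\log a+\frac1{ea},\qquad \Delta(s)=E_s\log^+Z_1-\log^+z.$$

**Lemma 2.** We have $\Delta\le\gamma$. For each $x$, $\Delta(x,w)$ is continuous in $w$, and $\limsup_{w\to\infty}\Delta(x,w)\le-\kappa(x)$.

*Proof.* Let $v$ be the probability of an accepted move with $Z_1>z$. By Lemma 1, $E_s[Z_1/z;\text{accept}]=1$. Jensen's inequality gives

$$\Delta(s)\le E_s\log^+(Z_1/z)\le v\log(1/v)+(1-v)\log a\le\gamma.$$

With $\alpha=\min(1,wR)$, we can write

$$\Delta(s)=E^T_x\big[\alpha\log^+(zL/\alpha)+(1-\alpha)\log^+(az)\big]-\log^+z.$$

Continuity follows by dominated convergence, because $\alpha\log(1/\alpha)\le1/e$ and $\log^+L\le L$. If $z\ge e^k$ with $k>0$, then

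$$\Delta(s)\le E^T_x\big[\alpha\max(\log L,-k)+\alpha\log(1/\alpha)+(1-\alpha)\log a\big].$$

As $w\to\infty$, the right side tends to $E^T_x\max(\log L,-k)$. Now let $k\to\infty$. ∎

## 4. STABILITY OF THE JOINT PROCESS

### 4.1 Irreducibility

On a continuous space, LLW suggested adding noise to the weights in order to obtain a small set. This is unnecessary. As with the reflected recursion of Loynes (1962), the barrier at $w=1$ erases the initial weight.

**Lemma 3.** (i) $P$ is irreducible and aperiodic. (ii) For each $M\ge1$, there are sets $C_k\uparrow\mathcal X$ such that every $C_k\times[1,M]$ is petite.

*Proof.* (i) Let $K$ be the kernel that always moves from $(x,w)$ to $(Y,\max(1,wR))$. Acceptance probabilities are positive, so $K^n(s,\cdot)\ll P^n(s,\cdot)$ for all $n$. Under $K$, the weight at time $n$ is $\max(w\Pi_n,\bar\Pi_n)$, where $\bar\Pi_n=\max_{1\le j\le n}\Pi_n/\Pi_j\ge1$. Therefore

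$$\|K^n((x,w),\cdot)-K^n((x,1),\cdot)\|\le{\Pr}^T_x(w\Pi_n>1)\to0.\tag{4}$$

Fix $s_0=(x_0,w_0)$ and let $d_n(s)=\|K^n(s,\cdot)-K^n(s_0,\cdot)\|$. Applying (4) after $m$ steps, with dominated convergence, gives

$$\limsup_n d_{m+n}(s)\le\|T^m(x,\cdot)-T^m(x_0,\cdot)\|.$$

Thus $d_n(s)\to0$ for every $s$.

By Egorov's theorem, there is a set $B_0$ with $g(B_0)>0.9$ on which $d_n(x,1)$, $\|T^n(x,\cdot)-g\|$, and $E^T_x\min(1,\Pi_n)$ tend to 0 uniformly. Choose $m$ so that, on $B_0$,

$$\|T^m(x,\cdot)-g\|\le0.1,\qquad {\Pr}^T_x(\Pi_m>1/2)\le0.1.$$

Then choose $k$ so that $B_1=\{x\in B_0:\Pr^T_x(\bar\Pi_m>k)\le0.1\}$ has $g(B_1)>0.8$. From $(x,w)$ with $x\in B_1$, the $K$-chain is in $B_1\times[1,\max(w/2,k)]$ after $m$ steps with probability at least $1/2$. The proposal chain can reach $B_1$ from every point. By iteration, $K$ can therefore reach $D=B_1\times[1,k]$ from every point.

By (4) and the choice of $B_0$, there is an $n$ with $d_n\le1/4$ on $D$. Put

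$$G=\sum_{j\ge1}2^{-j}K^j,\qquad G_D(s,A)=\frac{G(s,A\cap D)}{G(s,D)}.$$

Any two rows of the Markov kernel $K^nG_D$ on $D$ are within $1/2$ in total variation. This kernel is thus a contraction, and its powers converge to a probability $\varphi$ from every point of $D$. If $\varphi(A)>0$, then $K$ can reach $A$ from every point of $D$, and hence from every point of $\mathcal S$. The same is then true of $P$.

If $P$ were periodic, two points in different cyclic classes would have mutually singular $n$-step laws under $P$ for every $n$. The same would hold under $K$, contradicting $d_n\to0$.

(ii) Take petite sets $D_k\uparrow\mathcal S$. By (2), the time $\sigma=\min\{j\ge1:M\Pi_j\le1\}$ is finite almost surely. Let $C_k$ be the set of $x$ for which

$${\Pr}^T_x\big\{\sigma\le k,\text{ and }R_j\ge1/k,\ (Y_j,1)\in D_k\text{ for }1\le j\le\sigma\big\}\ge1/2.$$

Then $C_k\uparrow\mathcal X$. Start the Q-type chain in $C_k\times[1,M]$. It accepts every proposal before the first time $j\ge1$ with $w\Pi_j\le1$, and this time satisfies $j\le\sigma$. At that time it moves to $(Y_j,1)$ with probability $W_{j-1}R_j\ge R_j$. So it hits $D_k$ within $k$ steps with probability at least $1/(2k)$, and F1 applies. ∎

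### 4.2 A Necessary and Sufficient Condition

**Theorem 1.** Under assumptions a–c, the Q-type chain has at most one equilibrium distribution $\mu$. Put $p(s)=\lim_n\|P^n(s,\cdot)-\mu\|$ if $\mu$ exists, and $p(s)=1$ otherwise. Then, for every $s$,

$$\frac{H}{H+\gamma}\,p(s)\le\eta(s)\le p(s),\tag{5}$$

where the fraction is 1 if $H=\infty$. In particular:

(i) An equilibrium exists if and only if $\eta(s)<H/(H+\gamma)$ for some $s$.

(ii) The chain converges to equilibrium in total variation from $s$ if and only if $\eta(s)=0$.

*Proof.* Uniqueness follows from Lemma 3 and F2. Let $\mathcal A$ be the set in F2, with $\mathcal A=\emptyset$ if $\mu$ does not exist. Let $\tau=\inf\{t\ge0:S_t\in\mathcal A\}$. Fix $s$ and put $p=\Pr_s(\tau=\infty)$.

Suppose that $\mu$ exists. Then $\Pr_s(S_t\in\cdot\,,\tau\le t)\to(1-p)\mu$ in total variation. The rest of the law of $S_t$ lies outside $\mathcal A$ and has mass tending to $p$. Thus $p(s)=p$, and

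$$\limsup_n\nu_{n,s}(F)\le p+\mu(F\times[1,\infty)).$$

This proves the upper bound in (5). If $\mu$ does not exist, then $p(s)=p=1$ and that bound is trivial.

For the lower bound we use finitely additive invariant measures, a device that goes back to Šidák (1962). Fix a free ultrafilter $\mathcal U$ on the positive integers, and define

$$\Gamma(F)=\lim_{\mathcal U}\frac1n\sum_{t<n}E_s[F(S_t);\tau>t]$$

for bounded measurable $F$. This is a finitely additive measure of mass $p$. It satisfies $\Gamma P=\Gamma$, because $E_s[PF(S_t);\tau>t]$ and $E_s[F(S_{t+1});\tau>t+1]$ differ by at most $\sup|F|\Pr_s(\tau=t+1)$. Let $\nu$ be the marginal of $\Gamma$ on $\mathcal X$.

*Step 1: $\Gamma$ vanishes on petite sets.* The measure $\Gamma_cP$ is countably additive and lies below $\Gamma$, so $\Gamma_cP\le\Gamma_c$. The two have equal mass, so $\Gamma_c$ is invariant. It vanishes on $\mathcal A$, and hence $\Gamma_c=0$ by F2. If $D$ is petite with minorizing measure $\lambda$, then invariance gives $\Gamma\ge\Gamma(D)\lambda$. Thus $\Gamma(D)=0$. In particular, for the sets $C_k$ of Lemma 3(ii) and any bounded $\psi$,

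$$\Gamma\big(\psi(x);\,x\in C_k,\ w>M\big)=\nu(\psi;C_k).\tag{6}$$

*Step 2: $\nu_c$ is a multiple of $g$.* Let $T_M(x,A)=E^T_x[\min(1,MR);Y\in A]$. If $w>M$, then $\Pr_{(x,w)}(X_1\in A)\ge T_M(x,A)$. Invariance and (6) give

$$\nu(A)\ge\nu\big(T_M(\cdot,A);C_k\big)\ge\nu_c\big(T_M(\cdot,A);C_k\big).$$

Let $k\to\infty$ and then $M\to\infty$. Monotone convergence yields $\nu\ge\nu_cT$, and so $\nu_c\ge\nu_cT$. The masses are equal, so $\nu_c$ is $T$-invariant. Hence $\nu_c=cg$ for some $c\in[0,p]$.

*Step 3: $c\le p\gamma/(H+\gamma)$.* By Lemma 2, each $\log^+Z_t$ is integrable, and

$$\sum_{t<n}E_s[\Delta(S_t);\tau>t]=E_s\log^+Z_{n\wedge\tau}-\log^+z\ge-\log^+z.$$

It follows that

$$\limsup_n\frac1n\sum_{t<n}E_s[\gamma-\Delta(S_t);\tau>t]\le\gamma p.\tag{7}$$

Define

$$\psi_M(x)=\min\Big\{M,\ \inf_{w>M}\big(\gamma-\Delta(x,w)\big)\Big\}.$$

By Lemma 2, these functions are measurable and nonnegative, and they increase with $M$ to a limit that is at least $\gamma+\kappa$. Also, $\gamma-\Delta(x,w)\ge\psi_M(x)1\{x\in C_k,\,w>M\}$ everywhere. So (6) and (7) give

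$$\gamma p\ge\nu(\psi_M;C_k)\ge c\,g(\psi_M;C_k).$$

Letting $k\to\infty$ and then $M\to\infty$ proves the claim. When $H=\infty$, it gives $c=0$.

*Step 4: the remaining mass escapes.* Given $\varepsilon>0$, F5 supplies a partition $(A_j)$ of $\mathcal X$ with $\sum_j\nu(A_j)\le c+\varepsilon$. The sets $F_i=\bigcup_{j>i}A_j$ decrease to $\emptyset$, and

$$\limsup_n\nu_{n,s}(F_i)\ge\nu(F_i)\ge p-c-\varepsilon.$$

Thus $\eta(s)\ge p-c\ge pH/(H+\gamma)$, which proves (5). Statements (i) and (ii) follow, because $p(s)=0$ on $\mathcal A$. ∎

### 4.3 Verifying the Condition

The escaping mass refers to the Q-type chain itself. We now bound it using only the proposal and the target.

**Definition 2.** A set $C\subset\mathcal X$ is *tame* if there are $m\ge1$, $\varepsilon,\delta\in(0,1)$, and a probability $\lambda$ such that, for all $x\in C$,

$$T^m(x,\cdot)\ge4\varepsilon\lambda,\qquad {\Pr}^T_x\Big(\min_{j\le m}R_j<\delta\Big)\le\varepsilon.$$

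Compact subsets of $\mathbb R^d$ are tame if $T$ and $\pi$ have continuous positive densities and $R=r(x,Y)$. By a union bound, every small set of $T$ is tame if

$$\lim_{\delta\to0}\ \sup_x\ {\Pr}^T_x(R<\delta)=0.\tag{8}$$

Acceptance has probability at least $\min(1,R)$. A tame set therefore satisfies

$${\Pr}_{(x,w)}(X_m\in A)\ge\varepsilon\delta^m\quad\text{whenever }x\in C,\ w\ge1,\ \lambda(A)\ge1/2.\tag{9}$$

**Lemma 4.** If $C$ is tame, then $\eta(s)\le\limsup_n\nu_{n,s}(\mathcal X\setminus C)$.

*Proof.* Fix $F_i\downarrow\emptyset$ and an integer $k$. Given the past, the law of $X_{t+1}$ is bounded by $(I+T)(X_t,\cdot)$. Hence, from $(x,w)$, the expected number of visits to $F_i$ before time $k$ is at most

$$G_i(x)=\sum_{j<k}(I+T)^j1_{F_i}(x).$$

Because $G_i\downarrow0$, the set $A=\{G_i\le1\}$ has $\lambda(A)\ge1/2$ for large $i$.

Begin a trial of length $m$ at each visit to $C$ that is not within an earlier trial. Each trial contains at most $m$ visits to $C$, and by (9) it ends in $A$ with probability at least $\varepsilon\delta^m$. So the expected number of visits to $C$ before $A$ is hit is at most $m/(\varepsilon\delta^m)$, from any initial point.

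Any block of $k$ consecutive times therefore contains, in expectation, at most $1+m/(\varepsilon\delta^m)$ visits to $C\cap F_i$. Since $k$ is arbitrary, $\lim_i\limsup_n\nu_{n,s}(C\cap F_i)=0$. ∎

**Corollary 1.** Under assumptions a–c, the Q-type chain is Harris ergodic in each of the following cases.

(A) $T$ is uniformly ergodic and (8) holds.

(B) There are finite functions $U,f\ge0$ and a constant $b$ such that every set $\{f\le k\}$ is tame and, for all $x$,

$$E^T_x\big[\{U(Y)-U(x)\}^+-\min(1,R)\{U(x)-U(Y)\}^+\big]\le b-f(x).$$

*Proof.* In case A, the whole space is small for $T$ (Meyn and Tweedie 2009, thm. 16.0.2), and so it is tame. In case B, $E_{(x,w)}U(X_1)\le U(x)+b-f(x)$ for every $w\ge1$. Summing over time gives $\limsup_n\nu_{n,s}(f>k)\le b/k$. In both cases Lemma 4 gives $\eta\equiv0$, and Theorem 1 applies. ∎

*Remark 1.* Case A contains theorem 2 of LLW. It also covers the unmodified algorithm on a compact space when $T$ and $\pi$ have continuous positive densities with respect to a finite measure.

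### 4.4 Harris Ergodicity of the Proposal Is Not Sufficient

In case A, uniform ergodicity cannot be weakened to geometric ergodicity, and (8) cannot be dropped. The reason is that the Q-type rule may reject the very moves that make $T$ recurrent.

**Theorem 2.** Let $a>1$, $\mathcal X=\{0,1,2,\ldots\}$, and $\pi(n)=2^{-n-1}$. There are nonreversible proposals of each of the following kinds, satisfying assumptions a–c, for which the Q-type chain with $R=r(x,Y)$ has no equilibrium distribution:

(i) $T$ is geometrically ergodic, and $r$ is bounded away from $0$ and $\infty$.

(ii) $T$ is uniformly ergodic.

*Proof.* For $n\ge2$, put $d(n)=2$ in case (i) and $d(n)=n$ in case (ii). For parameters $0<\delta\le\omega\le1/4$, let

$$T(n,n+1)=\tfrac14,\qquad T(n+1,n)=\tfrac\omega2\qquad(n\ge0),$$

$$T(n,n-d(n))=\tfrac12,\qquad T(n-d(n),n)=\tfrac12(\delta/2)^{d(n)}\qquad(n\ge2).$$

The remaining probability is positive and is assigned to holding. A unit step up has ratio $\omega$, and a long jump down has ratio $\delta^{d(n)}$. The opposite moves have the reciprocal ratios.

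The kernel $T$ is irreducible and aperiodic. It is nonreversible, because the ratios around $0\to1\to2\to0$ have product $\omega^2\delta^2\ne1$. In case (i), the increments are bounded and have the same law, with negative mean, for all $n\ge2$. So F3 applies with $V(n)=e^{cn}$ for small $c>0$. In case (ii), $\inf_nT(n,0)>0$.

Choose $\beta\in(0,1)$ with $a^\beta\le13/12$. Then fix $\omega$ so small that

$$\frac{\omega^\beta}4+\frac{\omega^{1-\beta}}2+\sum_{d\ge2}\omega^{(1-\beta)d}2^{-d-1}\le\frac1{16}.\tag{10}$$

A proposed unit step up gives $W_1=\omega w$ if $\omega w\ge1$, and $W_1\le a/\omega$ otherwise. Unit steps down and long jumps up are always accepted. By (10), these three kinds of proposal contribute at most $w^\beta/16+(a/\omega)^\beta$ to $E_sW_1^\beta$. The other proposals have total probability at most $3/4$ and give $W_1\le aw$. Hence

$$E_sW_1^\beta\le\tfrac78w^\beta+(a/\omega)^\beta.$$

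Suppose that an equilibrium $\mu$ exists, and put $A=8(a/\omega)^\beta$, which does not depend on $\delta$. Iteration and Jensen's inequality give $\mu(w^\beta\wedge j)\le\mu[\{(7/8)^nw^\beta+A\}\wedge j]$. Letting $n\to\infty$ and then $j\to\infty$ shows that $\mu(w^\beta)\le A$.

From any point, two consecutive steps up occur with probability at least $(\omega/4)^2$. Thus $\mu(x\ge2)\ge(\omega/4)^2$. A proposed long jump down of length $d$ is accepted with probability at most $\delta^{\beta d}w^\beta$.

Now consider $Q_t=\log W_t+X_t\log(1/\omega)\ge0$ in the stationary chain. A rejection increases $Q_t$ by $\log a$. Only an accepted long jump down can decrease it, and a jump of length $d$ decreases it by at most $2d\log(1/\delta)$. Therefore

$$E(Q_1-Q_0)^+\ge\frac{\log a}2\big\{(\omega/4)^2-A\delta^{2\beta}\big\},$$

$$E(Q_1-Q_0)^-\le A\log(1/\delta)\sup_{d\ge2}d\,\delta^{\beta d}.$$

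For small $\delta$, the first expectation exceeds the second. But $Q_1\wedge j-Q_0\wedge j$ has mean 0, and its positive and negative parts increase to those of $Q_1-Q_0$ as $j\to\infty$. So the two expectations are equal, a contradiction. ∎

*Remark 2.* Identifying each $n\ge1$ with $1/n$ makes this $\mathcal X$ a compact metric space. Compactness without a regularity condition on $T$ is therefore also insufficient.

### 4.5 Geometric Ergodicity

Lemma 1 suggests controlling moments of the weight through the reversed kernel.

**Condition G.** There is a finite function $V\ge\max(1,u)$ with $g(V)<\infty$ such that, writing $N(s)=zV(x)$:

G1. $|T_*^n\psi-g(\psi)|\le\epsilon_nV$ for all $|\psi|\le V$, with finite constants $\epsilon_n\to0$.

G2. $\sup\{\Pr^T_x(wR<1):N(x,w)>k\}\to0$ as $k\to\infty$.

G3. Every set $\{V\le ku\}$ is small for $T$.

The condition does not involve $a$. It holds with constant $V$ on finite spaces and in the compact setting of Remark 1. Section 7 verifies it for an unbounded example.

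Write $N_t=N(S_t)$, and note that $N\ge\max(w,z)$. By G1 and (3), there is a constant $B\ge1$ with

$$T_*^nV\le BV\quad(n\ge0),\qquad PN\le BN.\tag{11}$$

**Lemma 5.** Assume Condition G. For $\beta\in(0,1)$ and $\varepsilon>0$, there are $n$ and $k$ such that, whenever $N(s)>k$ and $0\le\psi\le V$,

$$E_s[Z_n\psi(X_n)]\le g(\psi)z+\varepsilon N(s),\qquad E_sN_n^\beta\le\varepsilon N(s)^\beta.\tag{12}$$

*Proof.* Let $v_n(x)=(E^T_x[\{\Lambda_nV(Y_n)\}^\beta])^{1/\beta}$. The variables $\Lambda_nV(Y_n)$ have means at most $BV(x)$, and by (2) they tend to 0 in probability. So $v_n\le BV$, and $v_n\to0$ pointwise by uniform integrability of the $\beta$th powers. The Markov property, Jensen's inequality, and G1 give

$$v_{2n}\le T_*^nv_n\le g(v_n)+B\epsilon_nV.$$

By dominated convergence, $\sup_x v_{2n}(x)/V(x)\to0$. Fix $n$ with $v_n^\beta\le\varepsilon V^\beta/2$ and $\epsilon_n\le\varepsilon/2$.

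Given $\theta>0$, use G2 to choose $k_0$ such that $\Pr^T_x(wR<1)\le\theta$ when $N>k_0$. Then $qN\le\theta N+k_0$. Iterating (3), we get

$$\begin{aligned}E_s[Z_n\psi(X_n)]&=zT_*^n\psi(x)+a\sum_{t<n}E_s\big[q(S_t)Z_tT_*^{n-1-t}\psi(X_t)\big]\\&\le g(\psi)z+\tfrac\varepsilon2N(s)+aBn\{\theta B^nN(s)+k_0\}.\end{aligned}$$

For the second inequality, we cover the sample space by three events and bound the contribution of each to $E_sN_n^\beta$.

- The first $n$ proposals all satisfy $W_tR_{t+1}\ge1$. The chain then follows the proposal chain, and the contribution is at most $z^\beta v_n(x)^\beta\le\varepsilon N(s)^\beta/2$.
- $N_t\le k_0$ for some $t<n$. By (11), applied from the first such time, the contribution is at most $(B^nk_0)^\beta$.
- $N_t>k_0$ and $W_tR_{t+1}<1$ for some $t<n$. This has probability at most $n\theta$. By Hölder's inequality, the contribution is at most $\{B^nN(s)\}^\beta(n\theta)^{1-\beta}$.

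Choosing $\theta$ small and then $k$ large proves both parts of (12). ∎

**Theorem 3.** Under assumptions a–c and Condition G, the equilibrium $\mu$ exists. For each $\beta\in(0,1)$, we have $\mu(N^\beta)<\infty$, and there are $C<\infty$ and $\varrho<1$ such that

$$\sup_{|F|\le N^\beta}|P^nF(s)-\mu(F)|\le C\varrho^nN(s)^\beta\quad\text{for all }n,s.\tag{13}$$

*Proof.* We first show that $\{N\le k\}$ is petite. Because $N\ge w$, G2 implies (8). So $\{V\le ku\}$ is tame by G3, and it contains $x$ whenever $N(x,w)\le k$. Take the constants in (9) for this set. By (11), we can choose $M\ge1$ so that, on $\{N\le k\}$,

$${\Pr}_s(W_m>M)\le B^mk/M\le\varepsilon\delta^m/2.$$

Choose a set $C_j$ from Lemma 3(ii) with $\lambda(C_j)\ge1/2$. From $\{N\le k\}$, the chain is in the petite set $C_j\times[1,M]$ at time $m$ with probability at least $\varepsilon\delta^m/2$. So F1 applies.

Lemma 5 and (11) give $P^nN^\beta\le N^\beta/2+b$ for some $n$ and $b$. The function $\tilde V=\sum_{j<n}2^{j/n}P^jN^\beta$ lies between $N^\beta$ and a constant multiple of $N^\beta$. It satisfies $P\tilde V\le2^{-1/n}\tilde V+2b$, and F3 completes the proof. ∎

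## 5. TAIL BEHAVIOR OF THE EQUILIBRIUM WEIGHTS

The next theorem shows that the weights have tail index 1 in the sense of moments. It also shows that the truncated weights become correct importance weights as the truncation level grows. For $b\ge1$, define

$$\ell(b)=\mu(w\wedge b),\qquad m_b(\psi)=\mu\big(z\psi(x);N\le b\big),\qquad J_b=\mu\big(\sqrt{bN};N>b\big).$$

**Theorem 4.** Under assumptions a–c and Condition G, $\mu(w^\beta)<\infty$ for $0<\beta<1$, whereas $\mu(w)=\infty$. The function $\ell$ is slowly varying. As $b\to\infty$,

$$\sup_{|f|\le1}\left|\frac{\mu\{(w\wedge b)f(x)\}}{\ell(b)}-\pi(f)\right|\to0,\tag{14}$$

and

$$\sup_{|\psi|\le V}\left|\frac{m_b(\psi)}{\ell(b)}-g(\psi)\right|\to0,\qquad b\,\mu(N>b)\le J_b=o(\ell(b)).\tag{15}$$

*Proof.* The moments of order below 1 are finite by Theorem 3.

Suppose that $\mu(z)<\infty$. Integrating (3) with $\psi=1$ gives $\mu(zq)=0$. The stationary chain then has $W_tR_{t+1}\ge1$ at every step, so it follows the proposal chain. By (2), $W_n=W_0\Pi_n\to0$ in probability, which contradicts $W_n\ge1$. Hence $m_b(1)\to\infty$.

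Let $I_b=m_b(V)+J_b$, which is finite by Theorem 3. Take $n$ and $k$ from Lemma 5 with $\beta=1/2$ and $\varepsilon<1$. For $0\le\psi\le V$ and $b\ge k$, let $F=\min(z\psi,\sqrt{bN})$. By (11) and (12),

$$P^nF\le\begin{cases}B^nk&\text{if }N\le k,\\ g(\psi)z+\varepsilon N&\text{if }k<N\le b,\\ \varepsilon\sqrt{bN}&\text{if }N>b.\end{cases}$$

Stationarity therefore gives

$$m_b(\psi)\le\mu(F)\le B^nk+g(\psi)m_b(1)+\varepsilon I_b.\tag{16}$$

For $\psi=V$, the middle term equals $I_b$. Since $\varepsilon$ is arbitrary, $I_b\le\{g(V)+o(1)\}m_b(1)$. Returning to (16), we obtain

$$m_b(\psi)\le\{g(\psi)+o(1)\}m_b(1)\quad\text{uniformly in }0\le\psi\le V.\tag{17}$$

Apply (17) to $\psi=1-(V\wedge j)/j$. This gives $\liminf_b m_b(V)/m_b(1)\ge g(V\wedge j)$ for every $j$. Thus both $m_b(V)$ and $I_b$ are asymptotic to $g(V)m_b(1)$, and their difference $J_b$ is $o(m_b(1))$. Applying (17) to $V-\psi$ now gives the matching uniform lower bound for $m_b(\psi)$. Signed functions are handled by splitting them into positive and negative parts.

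Finally, $w=zu\le N$. So, for $|f|\le1$,

$$\big|\mu\{(w\wedge b)f\}-m_b(uf)\big|\le b\,\mu(N>b)\le J_b.$$

Taking $f=1$ shows that $\ell(b)\sim m_b(1)\to\infty$. This proves $\mu(w)=\infty$, (14), and (15). Slow variation follows from monotonicity and $0\le\ell(2b)-\ell(b)\le b\,\mu(N>b)=o(\ell(b))$. ∎

## 6. THE LAW OF LARGE NUMBERS FOR WEIGHTED ESTIMATES

LLW used the classical truncation method for infinite-mean sums (Feller 1971, chap. VII). Theorems 3 and 4 supply the estimates needed to apply it to the dependent output of the algorithm.

**Theorem 5.** Under assumptions a–c and Condition G, the following limits hold in probability from every initial point.

(i) If $|f|\le CV/u$ for some constant $C$, and in particular if $f$ is bounded, then

$$\frac{\sum_{t=1}^nW_tf(X_t)}{\sum_{t=1}^nW_t}\to\pi(f).$$

(ii) If $f$ is bounded, the same holds with $W_t$ replaced by $W_t\wedge b_n$, for every deterministic sequence $b_n\to\infty$.

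*Proof.* The function $\ell(b)/b$ is continuous and nonincreasing, equals 1 at $b=1$, and tends to 0. Choose $c_n$ with $n\ell(c_n)=c_n$. Then $c_n\ge n$.

In case (i), scale $f$ so that $|f|\le V/u$, and put $b=c_n$ and $F=wf(x)1\{N\le b\}$. In case (ii), scale $f$ so that $|f|\le1$, and put $b=b_n\wedge c_n$ and $F=(w\wedge b)f(x)$. In both cases, $b\to\infty$ and

$$b\le n\ell(b),\qquad |F|\le N\wedge b\le\sqrt{bN},\qquad \mu(F)=\{\pi(f)+o(1)\}\ell(b),$$

the last by Theorem 4.

First let the chain be stationary. By (13) with $\beta=1/2$,

$$|\operatorname{cov}\{F(S_0),F(S_j)\}|\le C\varrho^j\mu\{(N\wedge b)\sqrt{bN}\}.$$

For $\varepsilon\in(0,1)$, splitting the integral at $N=\varepsilon b$ gives

$$\mu\{(N\wedge b)\sqrt{bN}\}\le\sqrt\varepsilon\,b\,m_b(V)+\varepsilon^{-1/2}bJ_{\varepsilon b}.$$

By (15), and because $\varepsilon$ is arbitrary, the left side is $o(b\ell(b))$. The variance of $\sum_{t=1}^nF(S_t)$ is therefore $o(nb\ell(b))=o(n^2\ell(b)^2)$. Hence

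$$\frac1{n\ell(b)}\sum_{t=1}^nF(S_t)\to\pi(f)\quad\text{in probability}.$$

The numerator of the estimate differs from this sum only if $N_t>c_n$ for some $t\le n$. By (15), that event has probability at most $n\mu(N>c_n)=o(1)$. Taking $f=1$ treats the denominator.

Now start from any $s$. For fixed $j$, the first $j$ terms are negligible after division by $n\ell(b)$. The law of the remaining path is within $\|P^j(s,\cdot)-\mu\|$ of the stationary law. Letting $j\to\infty$ completes the proof. ∎

*Remark 3.* By part (ii), a single growing truncation level is enough for consistency with bounded $f$. Stratification is not needed for this purpose, although it may improve accuracy in finite samples.

## 7. AN EXAMPLE: LANGEVIN PROPOSALS

LLW named Langevin dynamics as a source of nonreversible proposals. Let $\pi\propto e^{-U}$ on $\mathbb R^d$, where $U$ is twice continuously differentiable and $m_1I\preceq\nabla^2U\preceq m_2I$ with $0<m_1\le m_2<\infty$. Consider the proposal (Roberts and Tweedie 1996)

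$$Y=\Phi(x)+\sqrt{2h}\,\xi,\qquad\Phi(x)=x-h\nabla U(x),\qquad\xi\sim N(0,I),$$

with density $t(x,y)$ and $R=r(x,Y)$.

**Proposition 1.** If $U$ is not quadratic and $0<h<2m_1/m_2^2$, then assumptions a–c and Condition G hold. Thus Theorems 3–5 apply for every $a>1$, and the untruncated estimate is consistent for every $f$ of polynomial growth.

*Proof.* Place the minimum of $U$ at 0. Then $|\Phi(x)|\le\theta|x|$ for some $\theta\in(0,1)$. The density $t$ is continuous and positive, so compact sets are small. Applying F3 with the function $1+|x|$ shows that $T$ is Harris ergodic. Iterating $|Y_{n+1}|\le\theta|Y_n|+\sqrt{2h}|\xi_{n+1}|$ shows that $g(e^{|x|})<\infty$. The density $g(y)=\int t(x,y)g(dx)$ is continuous and positive, so assumption b holds.

If $T$ were reversible, the products of $t$ around the cycle $0\to x\to y\to0$ and around its reversal would agree. This says that $\langle y,\Phi(x)\rangle=\langle x,\Phi(y)\rangle$ for all $x,y$. Then $\Phi$ would be linear and $U$ quadratic. Hence assumption c holds.

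For each $c>0$, we have $t(x,y)\le C_ce^{-c|y|+c\theta|x|}$. Taking $c=1$ gives $g(y)\le Ce^{-|y|}$. So $V(x)=Ae^{-|x|}/g(x)$ satisfies $V\ge\max(1,u)$ for large $A$, and $g(V)<\infty$. Taking $1<c<1/\theta$ gives

$$\frac{T_*V(x)}{V(x)}=e^{|x|}\int e^{-|y|}t(y,x)\,dy\le Ce^{-(c-1)|x|}.$$

The function $V$ is continuous, and $T_*$ has a continuous positive density. So F3, with a compact set $D$, proves G1. The ratio $V/u=Ae^{-|x|}/\pi(x)$ grows faster than every polynomial. This proves G3 and shows that functions of polynomial growth are covered by Theorem 5(i).

It remains to check G2. Put $v=Y-x$, $A_s=\nabla^2U(x+sv)$, and $\bar A=\int_0^1A_s\,ds$. Direct calculation, followed by Taylor's formula and the substitution $h\nabla U(x)=\sqrt{2h}\,\xi-v$, gives

$$\begin{aligned}\log R&=U(x)-U(Y)+\tfrac12\langle v,\nabla U(x)+\nabla U(Y)\rangle+\tfrac h4\big(|\nabla U(x)|^2-|\nabla U(Y)|^2\big)\\&=\int_0^1s\,\langle v,A_sv\rangle\,ds-\tfrac h4|\bar Av|^2-\sqrt{h/2}\,\langle\xi,\bar Av\rangle\\&\ge\Big(\frac{m_1}2-\frac{hm_2^2}4\Big)|v|^2-\sqrt{h/2}\;m_2|\xi||v|.\end{aligned}$$

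The coefficient of $|v|^2$ is positive. Thus $\log R\ge-C|\xi|^2$, and so $\Pr^T_x(wR<1)\to0$ uniformly in $x$ as $w\to\infty$. Also $|v|\ge hm_1|x|-\sqrt{2h}|\xi|$, so $\Pr^T_x(R<1)\to0$ as $|x|\to\infty$. Since $N(x,w)\to\infty$ forces $w+|x|\to\infty$, G2 follows. ∎

## 8. DISCUSSION

For a Harris ergodic nonreversible proposal satisfying assumption b, the Q-type chain can fail to converge only if its state component loses mass. Rejections can cause such a loss even when the proposal is uniformly ergodic. A stability analysis must therefore check that the moves returning the state to the center of the space are accepted often enough. Once this is done, Theorem 1 controls the weights.

Several questions remain. We have not shown that the constant $\gamma$ in (5) is optimal. Consistency is proved under Condition G and for deterministic truncation levels, without a rate of convergence. The R-type move is not covered, because a rejection there can roughly square the weight, and our proofs rely on the fixed rejection factor and the exact reset to $w=1$.
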